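# STRONG CONVERGENCE FOR A MODIFIED FORWARD-BACKWARD SPLITTING METHOD: HOW THE PARAMETERS SELECT THE LIMIT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kimura and Nakajo approximated a zero of $A+B$ by an anchored forward-backward step followed by a projection onto the domain $C$ of an inverse-strongly-monotone operator $B$. We allow vanishing steps $\lambda_n$ and any finite number of resolvents, and show that the limit depends on the size of the anchoring weights $\gamma_n$ relative to the steps. For small weights, we extend their theorem beyond 2-uniformly convex, uniformly smooth spaces, under conditions linking the parameters to the norm. For larger weights satisfying a variation condition, the same iteration converges strongly to a zero of $A+B+N_C$ in any uniformly convex smooth space, if this sum is maximal monotone and has a zero. Here $A+B$ need not have one. In Hilbert spaces, under the variation condition and $\lambda_n^2/\gamma_n\to\kappa\in(0,\infty)$, the limit is given by a $\kappa$-weighted projection onto the Kuhn-Tucker set, assumed nonempty. For power-law parameters, the conditions in the first two results are exact in $L^p$, $1<p<\infty$.

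**Keywords.** Forward-backward splitting; Products of resolvents; Kuhn-Tucker set; Strong convergence; Uniformly convex Banach space.

**2020 Mathematics Subject Classification.** 47H05, 47J25, 49J40.

## 1. Introduction

Let $E$ be a uniformly convex and smooth real Banach space with dual $E^*$ and duality mapping $J$. Consider a nonempty closed convex set $C\subset E$, a maximal monotone operator $A\subset E\times E^*$ and a monotone operator $B:C\to E^*$. The forward-backward method [19, 21] seeks a point of $F=(A+B)^{-1}0$ by alternating an explicit step for $B$ with the resolvent $J^A_\lambda$. Kimura and Nakajo [15] added an anchor $u\in E$, in the manner of Halpern [12], and a generalized projection that returns the iterate to the domain of $B$:

$$x_1\in C,\qquad x_{n+1}=\Pi_CJ^A_{\lambda_n}J^{-1}\big(\gamma_nJu+(1-\gamma_n)Jx_n-\lambda_nBx_n\big),\tag{1.1}$$

where $\gamma_n\in(0,1]$, $\gamma_n\to0$ and $\sum\gamma_n=\infty$. Their Theorem 3.1 gives $x_n\to\Pi_Fu$ when $E$ is uniformly smooth and 2-uniformly convex with constant $c$, $B$ is $\alpha$-inverse-strongly-monotone, $F\ne\emptyset$, and $0<\inf\lambda_n\le\sup\lambda_n<2c\alpha$.

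Subsequent work in Banach spaces has treated Lipschitz continuous $B$ by other iterations [13, 23] and has used general Bregman distances [5, 25]. A special feature of (1.1) is that the domain of $A$ need not lie in $C$. As $\Pi_C$ is the resolvent of the normal cone operator $N_C$, (1.1) splits three operators, and there is a second natural solution set,

$$Z=(A+B+N_C)^{-1}0\supset F.$$

It may be larger than $F$, and it may be nonempty when $F$ is empty.

In Hilbert spaces, Lions [18] and Passty [21] proved that products of resolvents with suitable vanishing steps approach a zero of the sum weakly and in the mean. With a fixed step, such products solve a Yosida-regularized problem instead [3]. Other methods for sums of several operators carry auxiliary or dual variables [8, 10, 11]. Among them, Combettes and Nguyen [8] obtain strong convergence in reflexive spaces by outer approximation of the Kuhn-Tucker set.

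Combining an anchor with vanishing steps goes back to iterative regularization [2, 4]. Cominetti, Peypouquet and Sorin [9] treated the corresponding Hilbert space flow under a bounded variation condition, and Moudafi [20] combined Tikhonov and Yosida regularizations for a sum. The scaling $\gamma_n\asymp\lambda_n^2$ appears in recent residual estimates for a single operator [6].

In this paper, we leave (1.1) unchanged, embed it in a scheme with $m$ resolvents, and identify its limit in three regimes.

1. **Small weights (Theorem 3.1).** If $B$ is inverse-strongly-monotone and $F\neq\emptyset$, then $x_n\to\Pi_Fu$ under two conditions relating the parameters to moduli of $E$. This contains [15, Theorem 3.1] without requiring 2-uniform convexity, uniform smoothness or $\inf\lambda_n>0$.
2. **Large weights (Theorem 3.2).** If $B$ has linear growth, the full sum is maximal monotone and $Z\ne\emptyset$, then $x_n\to\Pi_Zu$ under a lower bound on the weights and a variation condition (R). Suitable parameters exist in every uniformly convex smooth space.
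3. **Critical weights (Theorem 3.3).** In a Hilbert space, let $B$ be inverse-strongly-monotone, $Z\ne\emptyset$ and $\lambda_n^2/\gamma_n\to\kappa\in(0,\infty)$, and assume (R). Then (1.1) converges strongly to the first component of the solution of
$$\text{minimize }\ \|z-u\|^2+\kappa\|w\|^2\quad\text{subject to }\ w\in(A+B)z,\ \ -w\in N_Cz.$$
Maximality of the sum is not needed. To our knowledge, this limit has not been identified before.

Theorem 4.3 shows that, for $\gamma_n\sim n^{-a}$ and $\lambda_n\sim n^{-b}$ with $a,b>0$, the conditions in the first two regimes are necessary and sufficient in every $L^p$ space of dimension at least two, $1<p<\infty$. In particular, such parameters can deliver the conclusion of [15] for all data exactly when $p<4$, whereas [15] covers $p\le2$.

## 2. Preliminaries

From now on, $E\ne\{0\}$ is uniformly convex and smooth, so $J:E\to E^*$ is a homogeneous bijection. The arrows $\to$ and $\rightharpoonup$ denote strong and weak convergence. The letter $K$ denotes positive constants, independent of the running indices, which may change from line to line.

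Put $\phi(y,x)=\|y\|^2-2\langle y,Jx\rangle+\|x\|^2$. Then $\phi(y,x)\ge(\|y\|-\|x\|)^2$ and

$$2\langle y-z,Jx-Jy\rangle=\phi(z,x)-\phi(z,y)-\phi(y,x).\tag{2.1}$$

For bounded sequences, $\phi(y_n,x_n)\to0$ implies $\|y_n-x_n\|\to0$ [14]. If $G$ is nonempty, closed and convex, the minimizer $z=\Pi_Gu$ of $\phi(\cdot,u)$ on $G$ satisfies $\langle x-z,Ju-Jz\rangle\le0$ for all $x\in G$ [1, 14].

For maximal monotone $A$ and $\lambda>0$, the resolvent $J^A_\lambda=(J+\lambda A)^{-1}J$ is single-valued and everywhere defined [22]. The resolvent of $N_C$ is $\Pi_C$. An operator $B:C\to E^*$ is *$\alpha$-inverse-strongly-monotone*, where $\alpha>0$, if $\langle x-y,Bx-By\rangle\ge\alpha\|Bx-By\|^2$ on $C$.

We use three moduli. With $x,y$ ranging over the closed unit ball, $t\ge0$, $h\in E$ and $\inf\emptyset=\infty$, let

$$\rho(t)=\sup\{t\|x-y\|-\phi(y,x)\},\qquad \chi(t)=\sup\{t\|x-y\|^2-\phi(y,x)\},$$
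$$\psi_h(t)=\inf\{\phi(y,x):\langle h,Jx-Jy\rangle\ge t\}.$$

By homogeneity, whenever $\|x\|,\|y\|\le r$,

$$tr\|x-y\|\le\phi(y,x)+r^2\rho(t),\qquad t\|x-y\|^2\le\phi(y,x)+r^2\chi(t).\tag{2.2}$$

If $E$ is 2-uniformly convex, there is $c>0$ with $\phi(y,x)\ge c\|x-y\|^2$ for all $x,y$ [26]. This is the constant of [15], and $c=1$ in a Hilbert space.

**Lemma 2.1.**

(i) *$\rho(t)=o(t)$ as $t\downarrow0$.*

(ii) *If $E$ is 2-uniformly convex, then $\chi=0$ on $[0,c]$ and $\rho(t)\le t^2/(4c)$.*

(iii) *If the norm is uniformly Gâteaux differentiable, then $\psi_h(t)>0$ for all $h\in E$ and $t>0$.*

(iv) *Let $E=L^p$, $1<p<\infty$, and $q=p/(p-1)$. Then $\rho(t)\le Kt^{\min\{2,q\}}$ and $\psi_h(t)\ge K^{-1}(t/\|h\|)^{\max\{2,q\}}$ for $h\neq0$. If $p>2$, then $\chi(t)\le Kt^{p/(p-2)}$.*

*Proof.* Given $\eta>0$, there is $\delta>0$ such that $\|x-y\|\ge\eta$ implies $\phi(y,x)\ge\delta$ on the unit ball. Hence $\rho(t)\le\eta t$ for $t\le\delta/2$, which is (i). The same fact gives (iii), because $J$ is then norm-to-weak* uniformly continuous on bounded sets [24]. Part (ii) is immediate.

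For (iv), we claim that $\|x-y\|^{\max\{2,p\}}\le K\phi(y,x)$ on the unit ball. For $p\le2$ this is the 2-uniform convexity of $L^p$. For $p>2$, put $s=((\|x\|^2+\|y\|^2)/2)^{1/2}$ and $\mu=\|(x+y)/2\|\le s\le1$. Convexity of $\|\cdot\|^2$ gives $\mu^2\ge\langle y,Jx\rangle$, so $\phi(y,x)\ge2(s^2-\mu^2)$. By Clarkson's inequality [7],

$$\Big\|\frac{x-y}2\Big\|^p\le\Big(\frac{\|x\|^q+\|y\|^q}2\Big)^{p/q}-\mu^p\le s^p-\mu^p\le\frac p2(s^2-\mu^2).$$

This proves the claim. Since $\phi(y,x)$ equals the corresponding function of $L^q$ at $(Jx,Jy)$, we also have $\|Jx-Jy\|^{\max\{2,q\}}\le K\phi(y,x)$. Inserting these two bounds in the definitions gives (iv). □

Let $\gamma_n\in(0,1]$, $\gamma_n\to0$ and $\sum\gamma_n=\infty$. A *window sequence* is a sequence of finite intervals $I_j\subset\mathbb N$ such that $\min I_j\to\infty$ and $\Gamma_j=\sum_{n\in I_j}\gamma_n$ has a limit in $(0,\infty)$. Its subsequences are again window sequences. For scalars or vectors $f_n$, write

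$$M_j(f_n)=\Gamma_j^{-1}\sum_{n\in I_j}\gamma_nf_n.$$

The next lemma is an averaged form of a standard one; compare [27].

**Lemma 2.2.** *Let $\{s_n\}$ be bounded and nonnegative, let $\{t_n\}$ be bounded above, and let $s_{n+1}\le(1-\gamma_n)s_n+\gamma_nt_n$ for large $n$. If $\limsup_jM_j(t_n)\le0$ for every window sequence, then $s_n\to0$.*

*Proof.* Suppose $\ell=\limsup s_n>0$. Fix $L>0$ with $t_n\le L$, and $n_j\to\infty$ with $s_{n_j}\to\ell$. By the assumptions on $\gamma_n$, there is a window sequence $I_j=\{k_j,\dots,n_j-1\}$ with $\Gamma_j\to\ell/(2L)$. For $n\in I_j$ we have $s_n\ge s_{n_j}-L\Gamma_j$, so $\liminf M_j(s_n)\ge\ell/2$. Summation gives

$$s_{n_j}-s_{k_j}\le\Gamma_j\big(M_j(t_n)-M_j(s_n)\big).$$

The left side has nonnegative lower limit and the right side has negative upper limit, a contradiction. □

For $\lambda_n>0$ we consider the following condition, modelled on that of [9].

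**(R)** *There are $\varepsilon_n>0$ such that $\varepsilon_n\to0$, $\lambda_n\varepsilon_n/\gamma_n\to1$, and $|\varepsilon_{n+1}-\varepsilon_n|\le o(\gamma_n)+\sigma_n$ for some summable sequence $\sigma_n\ge0$.*

For example, (R) holds if $\gamma_n/\lambda_n$ decreases to $0$.

**Lemma 2.3.** *Assume* (R). *Let $\{h_n\}\subset\mathbb R$ be bounded and let $\lambda_nf_n\le h_n-h_{n+1}+K\gamma_n$ for large $n$. Then $\limsup_jM_j(f_n)\le0$ for every window sequence along which $M_j(|f_n|)$ is bounded.*

*Proof.* Multiplying by $\varepsilon_n$ and summing by parts, we obtain

$$\sum_{n\in I_j}\lambda_n\varepsilon_nf_n\le K\Big(\max_{n\in I_j}\varepsilon_n+\sum_{n\in I_j}|\varepsilon_{n+1}-\varepsilon_n|\Big)\to0.$$

Replacing $\lambda_n\varepsilon_n$ by $\gamma_n$ changes the left side by $o(1)M_j(|f_n|)$. □

## 3. Main results

The following assumptions hold throughout this section. The set $C\subset E$ is nonempty, closed and convex. The operators $A_1,\dots,A_m\subset E\times E^*$ are maximal monotone, the domain of $A_m$ lies in $C$, and $B:C\to E^*$ is monotone. The sequence $\{\lambda_n\}\subset(0,\infty)$ is bounded, $\gamma_n\in(0,1]$, $\gamma_n\to0$ and $\sum\gamma_n=\infty$. For $u\in E$ and $x_1\in C$, define

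$$\begin{aligned}y_n^1&=J^{A_1}_{\lambda_n}J^{-1}\big(\gamma_nJu+(1-\gamma_n)Jx_n-\lambda_nBx_n\big),\\ y_n^i&=J^{A_i}_{\lambda_n}y_n^{i-1}\quad(2\le i\le m),\qquad x_{n+1}=y_n^m.\end{aligned}\tag{3.1}$$

Iteration (1.1) is the case $m=2$, $A_1=A$, $A_2=N_C$.

Put $T_1=A_1+B$, $T_i=A_i$ for $i\ge2$, and $T=T_1+\dots+T_m$. Let

$$F=\bigcap_{i=1}^mT_i^{-1}0,\qquad Z=T^{-1}0,$$
$$S=\Big\{(z,w)\in C\times(E^*)^m:\ w_i\in T_iz\text{ for all }i,\ \sum_iw_i=0\Big\}.$$

The set $S$ is the Kuhn-Tucker set, or extended solution set, of [8, 11]. Its projection on the first factor is $Z$, and $F=\{z:(z,0)\in S\}$.

We also write $y_n^0=x_n$ and

$$v_n^1=\frac{\gamma_nJu+(1-\gamma_n)Jx_n-Jy_n^1}{\lambda_n},\qquad v_n^i=\frac{Jy_n^{i-1}-Jy_n^i}{\lambda_n}\quad(i\ge2),$$
$$D_n=\sum_{i=1}^m\phi(y_n^i,y_n^{i-1}),\qquad r_n=1+\max_{0\le i\le m}\|y_n^i\|.$$

Thus $v_n^1\in A_1y_n^1+Bx_n$ and $v_n^i\in A_iy_n^i$ for $i\ge2$. Applying (2.1) to each step of (3.1) and adding, we get, for every $x\in E$,

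$$\begin{aligned}\phi(x,x_{n+1})&+(1-\gamma_n)D_n+2\lambda_n\sum_i\langle y_n^i-x,v_n^i\rangle\\&\le(1-\gamma_n)\phi(x,x_n)+\gamma_n\big(\phi(x,u)-\phi(y_n^1,u)\big).\end{aligned}\tag{3.2}$$

If $w_i\in T_ix$ for all $i$, monotonicity of the $A_i$ gives

$$\sum_i\langle y_n^i-x,v_n^i\rangle\ge\sum_i\langle y_n^i-x,w_i\rangle+\langle y_n^1-x,Bx_n-Bx\rangle.\tag{3.3}$$

Two lemmas prepare the theorems. The first adapts the known convexity of Kuhn-Tucker sets [8, 11] to an operator $B$ defined only on $C$.

**Lemma 3.1.** *Let $B$ be $\alpha$-inverse-strongly-monotone and $Z\ne\emptyset$. Then $B$ takes a single value $b^*$ on $Z$. With $\tilde A_1=A_1+b^*$ and $\tilde A_i=A_i$ for $i\ge2$, the following hold.*

(i) *$(z,w)\in S$ if and only if $z\in C$, $Bz=b^*$, $\sum_iw_i=0$ and*
$$\sum_i\langle z-\xi_i,w_i-\xi_i^*\rangle\ge0\quad\text{for all }(\xi_i,\xi_i^*)\in\tilde A_i,\ 1\le i\le m.\tag{3.4}$$

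(ii) *$S$ and $F$ are closed and convex.*

(iii) *Let $\{x_n\}$ be bounded. If $M_j(\|Bx_n-b^*\|^2)\to0$ and $M_j(x_n)\rightharpoonup\bar x$ along a window sequence, then $\bar x\in C$ and $B\bar x=b^*$.*

*Proof.* For $(z,w),(z',w')\in S$ we have $0=\sum_i\langle z-z',w_i-w_i'\rangle\ge\alpha\|Bz-Bz'\|^2$. So $B$ is constant on $Z$.

(i) By maximality, the infimum of the $i$th term of (3.4) over $\tilde A_i$ is at most $0$, with equality exactly when $w_i\in\tilde A_iz$. Hence (3.4) says that $w_i\in\tilde A_iz$ for all $i$.

(ii) When $\sum_iw_i=0$, each inequality (3.4) is affine and continuous in $(z,w)$. The set $\{z\in C:Bz=b^*\}$ is closed because $B$ is Lipschitz continuous. If $z$ is a convex combination of two of its points $z_1,z_2$, the same combination of the inequalities $\alpha\|Bz-b^*\|^2\le\langle z-z_k,Bz-b^*\rangle$ gives $Bz=b^*$. So $S$ is closed and convex, and so is its slice $F$.

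(iii) The set $C$ is weakly closed, and
$$\alpha\|Bx_n-B\bar x\|^2\le\langle x_n-\bar x,Bx_n-b^*\rangle+\langle x_n-\bar x,b^*-B\bar x\rangle.$$
Taking means gives $M_j(\|Bx_n-B\bar x\|^2)\to0$, and hence $B\bar x=b^*$. □

In the setting of Lemma 3.1, put $\delta_n=Bx_n-b^*$, $\tilde v_n^1=v_n^1-\delta_n$ and $\tilde v_n^i=v_n^i$ for $i\ge2$. Then $\tilde v_n^i\in\tilde A_iy_n^i$ for all $i$.

**Lemma 3.2.** *Let $G\subset E$ be nonempty, closed and convex, $z=\Pi_Gu$ and $s_n=\phi(z,x_n)$. Suppose that there are $\eta>0$ and $e_n\ge0$ such that, for large $n$,*

$$s_{n+1}+\eta D_n+e_n\le(1-\gamma_n)s_n+\gamma_n\big(\phi(z,u)-\phi(y_n^1,u)\big)+o(\gamma_n)r_n^2.\tag{3.5}$$

*Then the following hold.*

(i) *$\{r_n\}$ is bounded.*

(ii) *Along every window sequence, $\sum_{n\in I_j}(D_n+e_n)$ is bounded and $M_j(\|y_n^i-x_n\|)\to0$ for all $i$.*

(iii) *If, for every window sequence, all weak cluster points of $\{M_j(x_n)\}$ lie in $G$, then $x_n\to z$.*

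*Proof.* Since $\big|\|y\|-\|x\|\big|\le\phi(y,x)^{1/2}$, we have $r_n^2\le K(1+s_n+D_n)$. Therefore, for large $n$,

$$s_{n+1}+\tfrac\eta2D_n+e_n\le(1-\tfrac12\gamma_n)s_n+K\gamma_n.$$

By induction $\{s_n\}$ is bounded, and then so are $\{D_n\}$ and $\{r_n\}$. Summing over $I_j$ bounds $\sum_{I_j}(D_n+e_n)$. As $\gamma_n\to0$, it follows that $M_j(D_n)\to0$. With $r=\sup r_n$, (2.2) gives

$$\limsup_jM_j(\|y_n^i-y_n^{i-1}\|)\le r\rho(t)/t\quad\text{for all }t>0.$$

Lemma 2.1 (i) now completes (ii).

By (2.1), $\phi(z,u)-\phi(y_n^1,u)\le2\langle y_n^1-z,Ju-Jz\rangle$. So $s_{n+1}\le(1-\gamma_n)s_n+\gamma_nt_n$ with $t_n=2\langle y_n^1-z,Ju-Jz\rangle+o(1)$. Under the hypothesis of (iii), reflexivity, part (ii) and the characterization of $\Pi_Gu$ give $\limsup_jM_j(t_n)\le0$. By Lemma 2.2, $s_n\to0$, and hence $x_n\to z$. □

We begin with small weights.

**Theorem 3.1.** *Let $B$ be $\alpha$-inverse-strongly-monotone and $F\ne\emptyset$. Suppose that*

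$$\frac{\chi(\lambda_n/(2\beta))}{\gamma_n}\to0\ \text{ for some }\beta\in(0,\alpha),\qquad\frac{\psi_h(\lambda_n)}{\gamma_n}\to\infty\ \text{ for every }h\in E.\tag{3.6}$$

*Then the sequence $\{x_n\}$ defined by* (3.1) *converges strongly to $\Pi_Fu$.*

*Proof.* Choose $h$ with $\|h\|\ge\sup\lambda_n$. The pair $x=\lambda_nh/\|h\|^2$, $y=0$ shows that $\psi_h(\lambda_n)\le\lambda_n^2/\|h\|^2$. Hence $\gamma_n/\lambda_n\to0$.

Let $z=\Pi_Fu$, which exists by Lemma 3.1. Since $0\in\tilde A_iz$, the numbers $g_n^i=\langle y_n^i-z,\tilde v_n^i\rangle$ are nonnegative, and

$$\sum_i\langle y_n^i-z,v_n^i\rangle=\sum_ig_n^i+\langle y_n^1-z,\delta_n\rangle.$$

Fix $\beta'\in(\beta,\alpha)$. Inverse strong monotonicity, Young's inequality and (2.2) give

$$\begin{aligned}2\lambda_n\langle y_n^1-z,\delta_n\rangle&\ge2\lambda_n(\alpha-\beta')\|\delta_n\|^2-\frac{\lambda_n}{2\beta'}\|y_n^1-x_n\|^2\\&\ge2\lambda_n(\alpha-\beta')\|\delta_n\|^2-\frac\beta{\beta'}\Big(D_n+r_n^2\chi\Big(\frac{\lambda_n}{2\beta}\Big)\Big).\end{aligned}$$

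Inserting this in (3.2), we obtain (3.5) with $\eta=(1-\beta/\beta')/2$ and

$$e_n=2\lambda_n\Big((\alpha-\beta')\|\delta_n\|^2+\sum_ig_n^i\Big).$$

Let $r=\sup r_n$, and consider a window sequence with $M_j(x_n)\rightharpoonup\bar x$. Lemma 3.2 (ii) and $\gamma_n/\lambda_n\to0$ yield

$$M_j(y_n^i)\rightharpoonup\bar x,\qquad M_j(g_n^i)\to0,\qquad M_j(\|\delta_n\|^2)\to0.$$

In particular, $\bar x\in C$ and $B\bar x=b^*$ by Lemma 3.1 (iii).

Fix $i$ and $(\xi,\xi^*)\in\tilde A_i$, and now put $h=z-\xi$. By monotonicity,

$$\begin{aligned}\langle y_n^i-\xi,\xi^*\rangle&\le g_n^i+\langle h,\tilde v_n^i\rangle\\&\le g_n^i+\frac{\langle h,Jy_n^{i-1}-Jy_n^i\rangle}{\lambda_n}+K\Big(\|\delta_n\|+\frac{\gamma_n}{\lambda_n}\Big).\end{aligned}\tag{3.7}$$

For $\theta>0$, let $N$ be the set of $n$ with $\langle h,Jy_n^{i-1}-Jy_n^i\rangle>\theta\lambda_n$. For $n\in N$, homogeneity gives $D_n\ge r^2\psi_{rh/\theta}(\lambda_n)$. By (3.6),

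$$\sum_{n\in I_j\cap N}\gamma_n\le o(1)\sum_{n\in I_j}D_n\to0.$$

The left side of (3.7) is bounded, so the indices in $N$ contribute $o(1)$ to its mean. Using (3.7) at the other indices, we get $\langle\bar x-\xi,\xi^*\rangle\le\theta$. As $\theta$ and $(\xi,\xi^*)$ are arbitrary, maximality gives $0\in\tilde A_i\bar x$. Thus $\bar x\in F$, and Lemma 3.2 (iii) applies. □

With larger weights, the operators $T_i$ need not have a common zero.

**Theorem 3.2.** *Suppose that $\|Bx\|\le L(1+\|x\|)$ on $C$ for some $L$, that $T$ is maximal monotone, and that $Z\ne\emptyset$. Assume* (R) *and*

$$\rho(t\lambda_n)/\gamma_n\to0\quad\text{for every }t>0.\tag{3.8}$$

*Then the sequence $\{x_n\}$ defined by* (3.1) *converges strongly to $\Pi_Zu$.*

*Proof.* The set $Z$ is closed and convex because $T$ is maximal monotone. Let $(x,x^*)\in T$, and write $x^*=\sum_iw_i$ with $w_i\in T_ix$. From (3.3), the monotonicity of $B$ and its growth bound,

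$$\begin{aligned}\sum_i\langle y_n^i-x,v_n^i\rangle&\ge\langle x_n-x,x^*\rangle+\sum_i\langle y_n^i-x_n,w_i\rangle+\langle y_n^1-x_n,Bx_n-Bx\rangle\\&\ge\langle x_n-x,x^*\rangle-K_0r_n\sum_i\|y_n^i-y_n^{i-1}\|,\end{aligned}$$

where $K_0>0$ does not depend on $n$. By (2.2),

$$2\lambda_nK_0r_n\sum_i\|y_n^i-y_n^{i-1}\|\le\tfrac12D_n+\tfrac m2r_n^2\rho(4K_0\lambda_n).$$

So (3.2) and (3.8) give, for large $n$,

$$\begin{aligned}\phi(x,x_{n+1})&+\tfrac14D_n+2\lambda_n\langle x_n-x,x^*\rangle\\&\le(1-\gamma_n)\phi(x,x_n)+\gamma_n\big(\phi(x,u)-\phi(y_n^1,u)\big)+o(\gamma_n)r_n^2.\end{aligned}\tag{3.9}$$

For $(x,x^*)=(\Pi_Zu,0)$ this is (3.5), so $\{r_n\}$ is bounded. For an arbitrary $(x,x^*)\in T$, (3.9) then yields

$$2\lambda_n\langle x_n-x,x^*\rangle\le\phi(x,x_n)-\phi(x,x_{n+1})+K\gamma_n.$$

If $M_j(x_n)\rightharpoonup\bar x$ along a window sequence, Lemma 2.3 gives $\langle\bar x-x,x^*\rangle\le0$. By maximality, $\bar x\in Z$. Lemma 3.2 (iii) finishes the proof. □

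**Remark 3.1.** Parameters for Theorem 3.2 exist in every uniformly convex smooth space. The function $\rho$ is convex and $\rho(0)=0$, so $\rho(t)/t$ is nondecreasing. Take

$$\lambda_n=\frac1{n+1},\qquad\varepsilon_n=\max\Big\{\frac1{\log(n+2)},\Big(\frac{\rho(\sqrt{\lambda_n})}{\sqrt{\lambda_n}}\Big)^{1/2}\Big\},\qquad\gamma_n=\lambda_n\varepsilon_n.$$

Then $\varepsilon_n\downarrow0$ and $\sum\gamma_n=\infty$. Moreover, $\rho(t\lambda_n)/\gamma_n\le t\varepsilon_n$ as soon as $t\lambda_n\le\sqrt{\lambda_n}$.

In a Hilbert space $H$, the conditions on $\psi_h$ and $\rho$ in the two theorems become $\lambda_n^2/\gamma_n\to\infty$ and $\lambda_n^2/\gamma_n\to0$, respectively. To describe the limit in between, define on $H^m$ the bilinear form

$$Q(w,w')=\sum_{1\le i\le k\le m}\langle w_i,w_k'\rangle.$$

It satisfies

$$2Q(w,w)=\|w\|^2+\Big\|\sum_iw_i\Big\|^2,\qquad\text{where }\|w\|^2=\sum_i\|w_i\|^2.\tag{3.10}$$

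**Theorem 3.3.** *Let $E=H$ be a Hilbert space, let $B$ be $\alpha$-inverse-strongly-monotone, and let $Z\ne\emptyset$. Assume* (R) *and $\lambda_n^2/\gamma_n\to\kappa\in(0,\infty)$. Then there is a unique $(z,w)\in S$ such that*

$$\langle z-u,z'-z\rangle+\kappa Q(w,w'-w)\ge0\quad\text{for all }(z',w')\in S,\tag{3.11}$$

*and the sequence $\{x_n\}$ defined by* (3.1) *converges strongly to $z$. Moreover, $v_n=(v_n^1,\dots,v_n^m)$ satisfies*

$$\frac{\sum_{k\le n}\gamma_k\|v_k-w\|^2}{\sum_{k\le n}\gamma_k}\to0.\tag{3.12}$$

*Proof.* By Lemma 3.1, $S$ is nonempty, closed and convex. By (3.10), the continuous bilinear form $\langle z,z'\rangle+\kappa Q(w,w')$ is coercive on $H\times H^m$. A variational inequality for such a form on such a set has exactly one solution [17], which defines $(z,w)$. Put $s_n=\|x_n-z\|^2$, and note that $\lambda_n\to0$ and $\gamma_n/\lambda_n\to0$.

*Step 1: an estimate that keeps the terms of order $\lambda_n^2$.* Let $x_n'=x_n+\gamma_n(u-x_n)$. Then $y_n^i=x_n'-\lambda_n\sum_{k\le i}v_n^k$, and for every $x\in H$,

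$$\|x_n'-x\|^2-\|x_{n+1}-x\|^2=\lambda_n^2\|v_n\|^2+2\lambda_n\sum_i\langle y_n^i-x,v_n^i\rangle.\tag{3.13}$$

Since $\sum_iw_i=0$,

$$\sum_i\langle y_n^i-z,w_i\rangle=-\lambda_n\sum_{k\le i}\langle v_n^k,w_i\rangle=\lambda_n\sum_{i<k}\langle w_i,v_n^k\rangle=\lambda_n\big(Q(w,v_n)-\langle w,v_n\rangle\big).$$

Inverse strong monotonicity and Young's inequality give

$$2\langle y_n^1-z,\delta_n\rangle\ge\alpha\|\delta_n\|^2-\alpha^{-1}\|y_n^1-x_n\|^2.$$

Insert these two relations in (3.3) and (3.13) with $x=z$, and use $2Q(w,w)=\|w\|^2$. The result is

$$s_{n+1}+\alpha\lambda_n\|\delta_n\|^2\le\|x_n'-z\|^2-\lambda_n^2\big(\|v_n-w\|^2+2Q(w,v_n-w)\big)+\frac{\lambda_n}\alpha\|y_n^1-x_n\|^2.$$

Here

$$\|x_n'-z\|^2=(1-2\gamma_n)s_n+2\gamma_n\langle x_n-z,u-z\rangle+\gamma_n^2\|u-x_n\|^2$$

and $\|y_n^1-x_n\|\le\gamma_n\|u-x_n\|+\lambda_n\|v_n^1\|$. Put

$$\tau_n=2\langle x_n-z,u-z\rangle-2\kappa Q(w,v_n-w).$$

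Since $\lambda_n^2=(\kappa+o(1))\gamma_n$, we obtain

$$\begin{aligned}s_{n+1}+\alpha\lambda_n\|\delta_n\|^2\le{}&(1-2\gamma_n)s_n+\gamma_n\big(\tau_n-\kappa\|v_n-w\|^2\big)\\&+o(\gamma_n)\big(1+s_n+\|v_n-w\|^2\big).\end{aligned}\tag{3.14}$$

*Step 2: bounds.* By Young's inequality, $\tau_n\le s_n+K+\frac\kappa4\|v_n-w\|^2$. Hence, for large $n$,

$$s_{n+1}+\alpha\lambda_n\|\delta_n\|^2+\tfrac\kappa2\gamma_n\|v_n-w\|^2\le(1-\tfrac12\gamma_n)s_n+K\gamma_n.$$

So $\{s_n\}$ and $\{\lambda_nv_n\}$ are bounded, and therefore so is each $\{y_n^i\}$. Summing over a window sequence and using $\gamma_n/\lambda_n\to0$ and $\lambda_n\to0$, we find

$$\sup_jM_j(\|v_n\|^2)<\infty,\qquad M_j(\|\delta_n\|^2)\to0,\qquad M_j(\|y_n^i-x_n\|)\to0.\tag{3.15}$$

*Step 3: weak limits of the means belong to $S$.* Suppose that $M_j(x_n)\rightharpoonup\bar x$ and $M_j(v_n)\rightharpoonup\bar v$ along a window sequence. By Lemma 3.1 (iii), $\bar x\in C$ and $B\bar x=b^*$. We have

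$$\lambda_n\sum_iv_n^i=x_n-x_{n+1}+\gamma_n(u-x_n).$$

Pairing this with an arbitrary vector and applying Lemma 2.3 shows that $\sum_i\bar v_i=0$.

Next, (3.13) with $x=0$ gives

$$2\lambda_n\sum_i\langle y_n^i,v_n^i\rangle\le\|x_n\|^2-\|x_{n+1}\|^2+K\gamma_n.$$

By Lemma 2.3 and (3.15), $\limsup_jM_j\big(\sum_i\langle y_n^i,\tilde v_n^i\rangle\big)\le0$. For $(\xi_i,\xi_i^*)\in\tilde A_i$, take means in the inequality $\sum_i\langle y_n^i-\xi_i,\tilde v_n^i-\xi_i^*\rangle\ge0$. Its remaining terms are affine in $(y_n^i,\tilde v_n^i)$, so

$$0\le-\sum_i\langle\bar x,\xi_i^*\rangle-\sum_i\langle\xi_i,\bar v_i-\xi_i^*\rangle=\sum_i\langle\bar x-\xi_i,\bar v_i-\xi_i^*\rangle.$$

By Lemma 3.1 (i), $(\bar x,\bar v)\in S$.

*Step 4: conclusion.* Weak compactness, Step 3 and (3.11) give $\limsup_jM_j(\tau_n)\le0$ for every window sequence. By (3.14) and Step 2, for large $n$,

$$s_{n+1}\le(1-\gamma_n)s_n+\gamma_nt_n,\qquad t_n=\tau_n-\tfrac\kappa2\|v_n-w\|^2+o(1),$$

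and $\{t_n\}$ is bounded above. Lemma 2.2 gives $s_n\to0$.

Summing the last inequality over $I_j$ now shows that $M_j(\|v_n-w\|^2)\to0$ for every window sequence. Applying this to a partition of $\mathbb N$ into consecutive intervals with $\Gamma_j\to1$ proves (3.12). □

## 4. Deduced results

We return to (1.1), so that $F=(A+B)^{-1}0$ and $Z=(A+B+N_C)^{-1}0$. In this section $B$ is $\alpha$-inverse-strongly-monotone for some $\alpha>0$. In Theorems 4.1 and 4.2, the parameters satisfy the standing assumptions of Section 3. By [22], $A+B+N_C$ is maximal monotone if the domain of $A$ meets the interior of $C$, or if $C$ meets the interior of the domain of $A$.

**Theorem 4.1.** *Let $E$ be 2-uniformly convex and smooth, and let $\{x_n\}$ be defined by* (1.1).

(i) *If the norm is uniformly Gâteaux differentiable, $F\ne\emptyset$ and $0<\inf\lambda_n\le\sup\lambda_n<2c\alpha$, then $x_n\to\Pi_Fu$.*

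(ii) *If $A+B+N_C$ is maximal monotone, $Z\ne\emptyset$,* (R) *holds and $\lambda_n^2/\gamma_n\to0$, then $x_n\to\Pi_Zu$.*

*Proof.* For (i), choose $\beta<\alpha$ with $\sup\lambda_n\le2c\beta$. By Lemma 2.1, $\chi(\lambda_n/(2\beta))=0$ and $\psi_h(\lambda_n)\ge\psi_h(\inf_k\lambda_k)>0$. So Theorem 3.1 applies. Part (ii) follows from Theorem 3.2 and Lemma 2.1 (ii). □

**Remark 4.1.** A uniformly smooth norm is uniformly Gâteaux differentiable, so part (i) contains [15, Theorem 3.1]. The use of uniform Gâteaux differentiability to pass to weak limits with resolvents is known; see [16].

For $z\in C$, let $g(z)=\inf\{\|w\|^2:w\in(A+B)z,\ -w\in N_Cz\}$. This function is finite exactly on $Z$ and vanishes exactly on $F$.

**Theorem 4.2.** *Let $E$ be a Hilbert space, let $\{x_n\}$ be defined by* (1.1), *and let $\lambda_n^2/\gamma_n\to\kappa\in[0,\infty]$. Write $P$ for the metric projection.*

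(i) *If $\kappa=\infty$, $F\ne\emptyset$ and $\sup\lambda_n<2\alpha$, then $x_n\to P_Fu$.*

(ii) *If $0<\kappa<\infty$, $Z\ne\emptyset$ and* (R) *holds, then $\{x_n\}$ converges strongly to the unique minimizer of $\|z-u\|^2+\kappa g(z)$ over $Z$.*

(iii) *If $\kappa=0$, $Z\ne\emptyset$,* (R) *holds and $A+B+N_C$ is maximal monotone, then $x_n\to P_Zu$.*

*Proof.* In a Hilbert space, $c=1$ and $\psi_h(t)\ge t^2/\|h\|^2$ for $h\neq0$. So (i) and (iii) follow from Theorems 3.1 and 3.2. If $m=2$ and $w_1+w_2=0$, then $Q(w,w')=\langle w_1,w_1'\rangle$. Hence (3.11) is the optimality condition for minimizing $\|z-u\|^2+\kappa\|w_1\|^2$ over $S$, and (ii) follows from Theorem 3.3. □

**Remark 4.2.** The three limits can be different. In $\mathbb R^2$, take $A(s,t)=(-t,s)$, $B=0$, $C=\mathbb R\times\{0\}$ and $u=(1,0)$. Then $F=\{0\}$, $Z=C$ and $g(s,0)=s^2$. The limits in (i), (ii) and (iii) are $0$, $u/(1+\kappa)$ and $u$.

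Finally, we test the sharpness of Theorems 3.1 and 3.2. Let $a,b>0$, and consider all sequences $\gamma_n\in(0,1]$ and $\lambda_n>0$ with $n^a\gamma_n\to1$ and $n^b\lambda_n\to1$.

- The pair $(a,b)$ is *$F$-admissible* in $E$ if (1.1) converges strongly to $\Pi_Fu$ for all such sequences and all $C,A,B,u,x_1$ with $F\ne\emptyset$.
- It is *$Z$-admissible* in $E$ if (1.1) converges strongly to $\Pi_Zu$ for all such sequences and all $C,A,B,u,x_1$ with $A+B+N_C$ maximal monotone and $Z\ne\emptyset$.

**Theorem 4.3.** *Let $E$ be an $L^p$ space of dimension at least two, $1<p<\infty$, and let $q=p/(p-1)$ and $a,b>0$.*

(i) *$(a,b)$ is $F$-admissible if and only if $\max\{2,q\}\,b<a\le1$ and $(p-2)a<pb$. Such pairs exist if and only if $p<4$.*

(ii) *$(a,b)$ is $Z$-admissible if and only if $b<a\le1$ and $a<\min\{2,q\}\,b$.*

*Proof.* Sufficiency follows from Lemma 2.1 (ii), (iv) and Theorems 3.1 and 3.2, with $\varepsilon_n=n^{b-a}$ in (R). For $p\le2$, the inequalities in (i) have solutions. For $p>2$, they have solutions exactly when $2<p/(p-2)$, that is, when $p<4$.

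For necessity, choose disjointly supported unit vectors $e_1,e_2$. Identify their span with $\ell_p^2$, and the span of $Je_1,Je_2$ with $\ell_q^2$. The mapping $J$ carries the first plane onto the second.

*Step 1: both properties require $a\le1$.* Take $C=E$, $A=B=0$, $u=0$, $x_1\ne0$ and $\gamma_n=(n+1)^{-a}$. Then $x_{n+1}=(1-\gamma_n)x_n$, which does not tend to $0$ if $a>1$. From now on $a\le1$, so $\sum\gamma_n=\infty$.

*Step 2: $Z$-admissibility requires $b<a$.* Take $C=\mathbb Re_1$, $A=0$, $B(se_1)=sJe_1$ and $u=e_1$. The sum is maximal monotone, $Z=\{0\}$, and $x_n=s_ne_1$ with

$$s_{n+1}-s_n=\gamma_n-(\gamma_n+\lambda_n)s_n.$$

If $a\le b$ and $s_n\to0$, the right side is eventually at least $\gamma_n/2$, which is impossible.

*Step 3: the thresholds $2b$ and $qb$.* Let $e\in\ell_p^2$ be a unit vector, and let $0\ne f\in\ell_q^2$ satisfy $\langle e,f\rangle=0$. Take

$$Ax=\langle x,Je\rangle f-\langle x,f\rangle Je,\qquad B=0,\qquad C=\mathbb Re,\qquad u=e.$$

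The operator $A$ is bounded, linear and skew, so $A$ and $A+N_C$ are maximal monotone. We have $F=\{0\}$ and $Z=C$, so $\Pi_Fu=0$ and $\Pi_Zu=e$.

Let $y=J^A_\lambda e$ and $\omega(\lambda)=-\lambda\langle y,f\rangle$. From $Jy+\lambda Ay=Je$ we get $\|y\|\le1$ and

$$Jy=(1-\omega(\lambda))Je-\lambda\langle y,Je\rangle f,\qquad\Pi_Cy=\langle e,Jy\rangle e=(1-\omega(\lambda))e.$$

As $\lambda\downarrow0$, we have $y\to e$. Put

$$\varphi(t)=\langle J^{-1}(Je+tf),f\rangle=\frac d{dt}\,\frac12\|Je+tf\|_q^2.$$

By homogeneity of $J^{-1}$,

$$\omega(\lambda)=-\lambda(1+o(1))\,\varphi\big(-\lambda(1+o(1))\big).$$

For $e=e_1$ and $f=Je_2$, we have $\varphi(t)\sim|t|^{q-1}\operatorname{sgn}t$ as $t\to0$, so $\omega(\lambda)\sim\lambda^q$. For $e=2^{-1/p}(1,1)$ and $f=2^{-1/q}(1,-1)$, we have $\varphi(t)\sim(q-1)t$, so $\omega(\lambda)\sim(q-1)\lambda^2$.

In both cases, homogeneity gives $x_n=s_ne$ with

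$$s_{n+1}-s_n=\gamma_n(1-s_n)-\omega(\lambda_n)\big(\gamma_n+(1-\gamma_n)s_n\big).$$

If $\omega(\lambda_n)=O(\gamma_n)$ and $s_n\to0$, the right side is eventually at least $\gamma_n/2$, which is impossible. So $F$-admissibility requires $a>qb$ and $a>2b$. If $\gamma_n=O(\omega(\lambda_n))$ and $s_n\to1$, the right side is eventually at most $-\omega(\lambda_n)/2$, which is also impossible. So $Z$-admissibility requires $a<qb$ and $a<2b$.

*Step 4: $F$-admissibility requires $(p-2)a<pb$.* Suppose that $p>2$ and $a\ge pb/(p-2)$. The set

$$\big\{\big(s(1,t),\,8s(-t^2,t)\big):s\ge0,\ t\in\mathbb R\big\}\subset\ell_p^2\times\ell_q^2$$

is monotone, since the pairing of the differences of two of its elements equals $8ss'(t-t')^2$. Let $A$ be a maximal monotone extension of it in $E\times E^*$. Take $C=E$, $Bx=24\langle x,Je_2\rangle Je_2$ and $u=0$. Then $B$ is $\frac1{24}$-inverse-strongly-monotone, $0\in F$ and $\Pi_Fu=0$.

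Let $\gamma_n=n^{-a}$, $\lambda_n=n^{-b}$, $\mu_n=8\lambda_n$ and $\theta_n=\mu_n^{1/(p-2)}$. Write $[t]=|t|^{p-2}t$ and $\nu(t)=(1+|t|^p)^{(2-p)/p}\le1$. Then $J(s(1,t))=s\nu(t)(1,[t])$ for $s>0$. If $x_n=s(1,t)$, uniqueness of the resolvent shows that $x_{n+1}=s'(1,t')$ whenever $s'>0$ and

$$\begin{aligned}s'\big(\nu(t')-\mu_nt'^2\big)&=(1-\gamma_n)s\nu(t),\\ s'\big(\nu(t')[t']+\mu_nt'\big)&=s\big((1-\gamma_n)\nu(t)[t]-3\mu_nt\big).\end{aligned}\tag{4.1}$$

Put $t=\theta_n\zeta$ and $t'=\theta_{n+1}\zeta'$. Divide the second equation by the first, and then by $\theta_n^{p-1}=\mu_n\theta_n$. For large $n$, the two sides of the resulting equation are continuous on $|\zeta|,|\zeta'|\le2$, and they converge there uniformly to the two sides of

$$[\zeta']+\zeta'=[\zeta]-3\zeta.$$

The limiting equation defines an odd $C^1$ function $\zeta'=G(\zeta)$ with $G(1)=-1$ and $|G'(1)|=|p-4|/p<1$. Hence there is $\eta\in(0,\frac12)$ such that $G$ maps $W=\{\zeta:1-\eta\le|\zeta|\le1+\eta\}$ into its interior. By the intermediate value theorem, there is $N$ such that, for all $n\ge N$, $s>0$ and $\zeta\in W$, system (4.1) has a solution with $s'>0$ and $\zeta'\in W$.

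Start the iteration at index $N$ with $x_N=(1,\theta_N)$. All later iterates then have the form just described. For $d_n=\langle e_1,Jx_n\rangle>0$, the first equation of (4.1) gives

$$d_{n+1}\ge(1-\gamma_n)\big(1+\tfrac14\mu_n\theta_{n+1}^2\big)d_n.$$

Now $\mu_n\theta_{n+1}^2\sim(8\lambda_n)^{p/(p-2)}\ge8^{p/(p-2)}\gamma_n$. If $N$ was chosen large enough, then $d_{n+1}\ge(1-\gamma_n)(1+2\gamma_n)d_n\ge d_n$ for all $n\ge N$. Thus $\|x_n\|\ge d_N>0$. Shifting the index by $N-1$ preserves $n^a\gamma_n\to1$ and $n^b\lambda_n\to1$, so $(a,b)$ is not $F$-admissible. □

**Remark 4.3.** Theorem 3.3 is proved only for Hilbert spaces. In $L^p$ with $p\ne2$ and $\min\{2,q\}\,b\le a\le\max\{2,q\}\,b$, Theorem 4.3 shows that neither $\Pi_Fu$ nor $\Pi_Zu$ is the limit for all data. We do not determine whether the iteration always converges in that range.
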